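\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Aggregated Sieving: Convex Clustering in Time Almost Linear in the Number of Edges When All Nearby Weights Give Few Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We propose an aggregated sieving technique for convex clustering with the Euclidean norm, on an arbitrary weighted graph with $m$ edges and with data in $\R^d$. Suppose that the model has at most $K$ clusters for every choice of weights within a factor $1\pm\gamma$ of the given ones. Then the solution for the given weights can be computed deterministically, to relative accuracy $\epsilon$, in $m^{1+o(1)}d^2\gamma^{-2}(KL)^{O(1)}$ real-number operations. Here $L$ is logarithmic in the problem size, in $1/\epsilon$ and $1/\gamma$, and in the range of the weights relative to the data. Only the number of clusters is restricted. The clusters themselves may change with the weights, and no separation or strict complementarity is assumed. The technique takes $O(\log(1/\epsilon))$ sieving rounds on every instance, and the Borsuk--Ulam theorem shows that each reduced problem has $(KL)^{O(1)}$ variables.
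\end{abstract}

\noindent\textbf{Keywords:} Adaptive sieving, convex clustering, dimension reduction, constraint aggregation, almost linear time.\\[3pt]
\textbf{AMS subject classification:} 90C06, 90C25, 90C35, 68Q25

\section{Introduction and Related Work}

Convex clustering \cite{pelckmans,hocking,lindsten} replaces the search over partitions of a data set by one strongly convex program. Given points $a_1,\dots,a_N\in\R^d$ and a graph $([N],E)$ with $m$ edges and weights $w_{ij}>0$, it solves
\begin{equation}\label{eq:cc}
\min_{x_1,\dots,x_N\in\R^d}\quad \frac12\sum_{i=1}^N\|x_i-a_i\|^2+\sum_{(i,j)\in E}w_{ij}\|x_i-x_j\|,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm and the usual parameter $\lambda$ is absorbed in the weights. Two points belong to the same cluster if their centroids $x_i^*$ and $x_j^*$ coincide. Since membership is decided by equalities, an accurate solution is needed \cite{jiang}.

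Splitting methods \cite{chi} and semismooth Newton methods \cite{sun} solve \eqref{eq:cc} well in practice, but their linear rates involve error bound constants that depend on the instance; see also \cite{ho}. For $d=1$ the problem reduces to maximum flows \cite{chambolle}. For $d\ge2$ its dual is a flow problem with $d$ commodities that share Euclidean capacities. On general sparse graphs, the known high-accuracy guarantees then come from interior point methods, which take roughly matrix multiplication time for fixed $d$ \cite{lsz}. There are reasons to expect difficulty here. The linear systems that arise in such methods for total variation are as hard as general linear systems \cite{kyng}, and ordinary two-commodity flow is as hard as linear programming \cite{ding}. The almost linear time algorithms for several commodities \cite{chenye,cgs} either require a smooth objective or depend polynomially on $1/\epsilon$.

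Yuan, Chang, Sun and Toh \cite{ycst} argued that \eqref{eq:cc} should be much easier when it serves its purpose, that is, when it has few clusters. They asked whether a deterministic method can use this to scale as well as stochastic methods do. Their adaptive sieving (AS) technique contracts the edges that are believed to be fused, solves the small contracted problem, and releases the edges that violate optimality. It gives large speedups in experiments, as do its version for sparse problems \cite{ylst} and the related cut pursuit method \cite{landrieu}. The guarantee in \cite{ycst} is finite termination. It does not bound the number of rounds, the size of the reduced problems or the total work in terms of the number of clusters.

In this paper we prove such bounds for a new sieving technique. Our parameter is the largest number of clusters that nearby weights can produce. Let $x(w')$ be the solution for the weights $w'$, and for $0<\gamma\le1/2$ put
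\begin{equation}\label{eq:K}
\cW_\gamma:=\{w'\in\R^E : |w'_e-w_e|\le\gamma w_e\ \text{for all }e\},\qquad
K_\gamma:=\max_{w'\in\cW_\gamma}\ \big|\{x_1(w'),\dots,x_N(w')\}\big| .
\end{equation}
A bound on $K_\gamma$ asks for much less than stability in the sense of Bilu and Linial \cite{bilu}, which would require the same partition throughout $\cW_\gamma$. It allows $w$ to lie exactly where clusters merge, and it allows arbitrarily close centroids. We will see an instance with $K_\gamma=O(\log N)$ in which the partitions arising in $\cW_\gamma$ have a common refinement with $\Omega(N)$ parts. So a solution for nearby weights need not have the right clusters, and no small contracted problem need be valid on all of $\cW_\gamma$.

The idea is to reduce the number of dual constraints instead of contracting vertices. We divide the edges into classes and keep one averaged capacity constraint per class. This relaxation is accurate if the optimal distances $\|x_i^*-x_j^*\|$ are nearly constant on each class. Its solution tells us how to form new classes for which the error bound is halved. The new classes are few because a continuous map from weights to solutions with few clusters must identify antipodal perturbations of the weights.

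Our main contributions are the following.
\begin{itemize}
\item For graph penalties with any smooth and strongly convex loss, aggregated sieving reaches accuracy $\epsilon$ in $O(\log(1/\epsilon))$ rounds, with no condition on the clusters (Theorem \ref{thm:rounds}).
\item Every reduced problem has $(K_\gamma L)^{O(1)}$ variables, where $L$ is the logarithmic factor in \eqref{eq:U}. This holds however many edges run between the clusters (Theorem \ref{thm:size}).
\item Problem \eqref{eq:cc} is solved deterministically, for the given weights and to relative accuracy $\epsilon$, in
\[
m^{1+o(1)}\,d^2\,\gamma^{-2}\,(K_\gamma L)^{O(1)}
\]
real-number operations (Theorem \ref{thm:main}). This is almost linear whenever $K_\gamma$, $d$, $1/\gamma$ and $L$ are $m^{o(1)}$.
\end{itemize}

Several ingredients are due to others. Exponential aggregation of constraints goes back to \cite{ks} and is close to the exponential multiplier method \cite{tseng}. We form the classes with tree cut sparsifiers \cite{racke,tree}, guided by the notion of boundary-linked sets in \cite{grst}. Our use of the antipodal theorem is modeled on its use for nonlinear widths \cite{devore}. The inner solver in Lemma \ref{lem:oracle} is a variant of iterative refinement \cite{adil} by single-commodity flows \cite{chenye,cgs}. The new parts are the contraction of the error from one round to the next and the bound on the number of classes.

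Section \ref{sec:general} develops the technique for a general loss. Section \ref{sec:cc} applies it to convex clustering and examines the parameter $K_\gamma$. Section \ref{sec:end} concludes.

\medskip
\textbf{Notation.} We orient the edges arbitrarily and assume that no vertex is isolated, so $N\le2m$. For $x\in(\R^d)^N$ and $e=(i,j)$, let $B_ex=x_i-x_j$, $Bx=(B_ex)_{e\in E}$ and $\ell_e(x)=\|B_ex\|$. Note that $\ell_e(x)\le2\|x\|$. For $I\subseteq E$ let $\TV_I(x)=\sum_{e\in I}w_e\ell_e(x)$, and let $w_I(\partial S)$ be the weight of the edges of $I$ with exactly one end in $S\subseteq[N]$. We write $W=\sum_ew_e$ and $w_{\min}=\min_ew_e$. The conjugate of $f$ is $f^*$. An \emph{operation} is an arithmetic operation, comparison, rounding, square root, logarithm or exponential of real numbers.

\section{An Aggregated Sieving Technique for Structured Sparsity}\label{sec:general}

We consider the problem
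\begin{equation}\label{eq:P}\tag{$P_w$}
\min_{x\in(\R^d)^N}\quad F_w(x):=f(x)+\sum_{e\in E}w_e\|B_ex\|,
\end{equation}
which includes \eqref{eq:cc} and the network lasso \cite{hallac}. We make the following assumption throughout this section.

\begin{assumption}\label{ass}
The function $f$ is $1$-strongly convex, $\nabla f$ is $\kappa$-Lipschitz, and $\|\nabla f(0)\|\le1$. The value and the gradient of $f^*$ can be computed in $T_f$ operations.
\end{assumption}

The two constants $1$ are a choice of scale. They imply $\min f\ge f(0)-1/2$. The solution $x(w)$ of \eqref{eq:P} is unique and continuous in $w$. It is the point $x$ for which some $z\in(\R^d)^E$ satisfies
\begin{equation}\label{eq:kkt}\tag{KKT}
\nabla f(x)+B^Tz=0,\qquad \|z_e\|\le w_e,\qquad \ip{z_e}{B_ex}=w_e\ell_e(x)\quad(e\in E).
\end{equation}
We write $x^*=x(w)$ and $\ell^*_e=\ell_e(x^*)$, fix a multiplier $z^*$, and define $K_\gamma$ by \eqref{eq:K}. We use two published algorithms.

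\begin{fact}[{\cite[Definition 1.4, Theorem 1.5 and Section 4]{tree}}]\label{fact:tree}
There is $\alpha=m^{o(1)}$ with the following property. Let $H$ be a graph with $O(m)$ vertices and edges, whose positive weights have ratio $m^{O(1)}$. In deterministic time $m^{1+o(1)}$ one can compute a forest $T$ with positive capacities, whose nodes include the vertices of $H$, such that for every vertex set $S$
\[
\mathrm{cut}_H(S)\le\mathrm{mincut}_T\big(S,V(H)\setminus S\big)\le\alpha\,\mathrm{cut}_H(S).
\]
\end{fact}

\begin{fact}[{\cite[Theorem 1.1]{flow}}]\label{fact:flow}
A minimum-cost flow in a network with $M$ arcs and with integer data bounded by $C$ can be computed deterministically in time $M^{1+o(1)}\log^2C$.
\end{fact}

Given $\gamma\in(0,1/2]$ and $\epsilon\in(0,1/2]$, we fix the parameters
\begin{equation}\label{eq:U}
U=100\max\{N,m,d,\kappa,W,1/w_{\min},1/\gamma,1/\epsilon\},\qquad L=\log U,
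\end{equation}
\[
\eta=U^{-3},\qquad \xi=U^{-9},\qquad \theta=\frac{\eta\xi}{4N},\qquad
\phi=\frac{\gamma}{120\sqrt d},\qquad \Lambda=1+\frac{12\alpha L}{\phi},
\]
\[
q=\frac{72L}{\gamma},\qquad p=\frac{128\Lambda L}{\gamma},\qquad \beta=\frac{4L}{p}=\frac{\gamma}{32\Lambda}.
\]
Thus $\xi=\exp(-q\gamma/8)$, $q\le p\le U^{O(1)}$ and $1/p\le\beta\le\gamma/32$.

To obtain a complexity bound from a sieve, we have to answer four questions.
\begin{itemize}
\item[Q1:] Which reduced problem should be solved, and how far is its solution from $x^*$?
\item[Q2:] How should it be updated so that the error decreases geometrically?
\item[Q3:] Why does it stay small?
\item[Q4:] How can it be solved in almost linear time?
\end{itemize}
We take them in order.

\subsection{A Dimension Reduction Based on a Partition of the Edges}

For a dual vector $z$, define the load and the excess of an edge by
\[
t_e=\|z_e\|/w_e,\qquad \tau_e=(t_e^2-1)/2\ \ge\ t_e-1 .
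\]
The dual of \eqref{eq:P} minimizes $f^*(-B^Tz)$ subject to the $m$ constraints $\tau_e\le0$. Let $\Pi$ be a partition of $E$ into \emph{classes}. We replace these constraints by
\[
g_b(z):=\frac1p\sum_{e\in b}w_e\big(\exp(p\tau_e)-1\big)\le0\qquad(b\in\Pi).
\]
We also add a tiny term that favors small loads. With multipliers $s=(s_b)_{b\in\Pi}$, the Lagrangian is
\[
\Phi_s(z):=f^*(-B^Tz)+\frac{\eta}{q}\sum_{e\in E}w_e\exp(q\tau_e)+\sum_{b\in\Pi}s_b\,g_b(z).
\]
Our reduced problem is the following concave program in $|\Pi|$ variables:
\begin{equation}\label{eq:R}\tag{$R(\Pi)$}
\max_{s\in[\eta,2]^\Pi}\quad h(s):=\min_z\Phi_s(z).
\end{equation}
For $s>0$ the function $\Phi_s$ is strictly convex and coercive. Hence it has a unique minimizer $z(s)$, and $h$ is differentiable with $\partial h/\partial s_b=g_b(z(s))$. Put $y(s)=\nabla f^*(-B^Tz(s))$, and write $s_e=s_b$ for $e\in b$. The pair $(y,z)=(y(s),z(s))$ satisfies
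\begin{equation}\label{eq:law}
\nabla f(y)+B^Tz=0,\qquad B_ey=\big(\eta\exp(q\tau_e)+s_e\exp(p\tau_e)\big)\,z_e/w_e .
\end{equation}

\begin{lemma}\label{lem:basic}
For every $s\in[\eta,2]^\Pi$, the pair $(y,z)=(y(s),z(s))$ has the following properties.
\begin{itemize}
\item[(i)] $\ell_e(y)\le2$ and $\tau_e\le\beta$ for all $e$.
\item[(ii)] If $\ell_e(y)\le2N\theta$, then $\tau_e\le-\gamma/8$.
\item[(iii)] There is $w'\in\cW_{\gamma/2}$ with $\|y-x(w')\|\le\theta/8$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:law}, $\ip{\nabla f(y)}{y}=-\ip{z}{By}\le0$. Hence $\|y\|^2\le\ip{\nabla f(y)-\nabla f(0)}{y}\le\|y\|$, and $\ell_e(y)\le2$. If $\tau_e\ge0$, then \eqref{eq:law} gives $\eta\exp(p\tau_e)\le2$, so $\tau_e\le4L/p$.

(ii) If $\tau_e>-\gamma/8$, then $t_e>1/2$, and \eqref{eq:law} gives $\ell_e(y)>\eta\xi/2=2N\theta$.

(iii) Let $w'_e=w_e\max\{t_e,1-\gamma/2\}$. By (i), $w'\in\cW_{\gamma/2}$. For every $x$,
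\[
F_{w'}(x)\ge f(x)+\ip{z}{Bx}\ge f(y)+\ip{z}{By}+\tfrac12\|x-y\|^2 .
\]
Taking $x=x(w')$ and using $F_{w'}(x)\le F_{w'}(y)$, we get
\[
\tfrac12\|x(w')-y\|^2\le\sum_e(w'_e-\|z_e\|)\,\ell_e(y).
\]
Only edges with $t_e<1-\gamma/2$ contribute. They have $\tau_e\le-3\gamma/8$, so $\ell_e(y)\le3\xi^3$ by \eqref{eq:law}. Therefore $\|x(w')-y\|^2\le6W\xi^3$. This is at most $\theta^2/64$, since $6144N^2W\le U^3$.
\end{proof}

We measure a partition by how far the optimal lengths are from being constant on its classes:
\[
\err(\Pi):=\sum_{b\in\Pi}\ \min_{c\ge0}\ \sum_{e\in b}w_e\,|\ell_e^*-c| .
\]
Fix a solution $s^\Pi$ of \eqref{eq:R} and put $y^\Pi=y(s^\Pi)$. The next theorem answers Q1. It also shows that the edges that are nearly fused in $y^\Pi$ carry little of the penalty at $x^*$.

\begin{theorem}\label{thm:step}
Let $I\subseteq E$ satisfy $\ell_e(y^\Pi)\le2N\theta$ for all $e\in I$. Then
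\[
\tfrac12\|y^\Pi-x^*\|^2+\frac{\gamma}{16}\TV_I(x^*)\ \le\ \eta W+\beta\,\err(\Pi).
\]
\end{theorem}

\begin{proof}
Write $s=s^\Pi$, $z=z(s)$ and $y=y^\Pi$. If $g_b(z)>0$, then $s_b=2$ by the optimality of $s$, and some $e\in b$ has $\tau_e>0$. Then \eqref{eq:law} gives $\ell_e(y)>2$, which contradicts Lemma \ref{lem:basic}. So $g_b(z)\le0$ for all $b$. Moreover, $s_b=\eta$ whenever $g_b(z)<0$, and hence $\sum_bs_bg_b(z)\ge-\eta W/p$. Since $z^*$ has no positive excess,
\[
f^*(-B^Tz)-\eta W/p\ \le\ \Phi_s(z)\ \le\ \Phi_s(z^*)\ \le\ f^*(-B^Tz^*)+\eta W/q .
\]
By \eqref{eq:kkt}, \eqref{eq:law} and strong convexity, it follows that
\begin{align}
\eta W&\ge f^*(-B^Tz)-f^*(-B^Tz^*)=\ip{\nabla f(y)}{y}-f(y)+f(x^*)+\TV_E(x^*)\notag\\
&\ge\tfrac12\|y-x^*\|^2-\ip{z}{Bx^*}+\TV_E(x^*)
\ \ge\ \tfrac12\|y-x^*\|^2-\sum_ew_e\tau_e\ell_e^* .\label{eq:gap}
\end{align}
Let $v_e=\max\{\tau_e,-1/p\}$. Then $|v_e|\le\beta$ and $v_e\le(\exp(p\tau_e)-1)/p$, so $\sum_{e\in b}w_ev_e\le g_b(z)\le0$. For every $c\ge0$ we thus have
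\[
\sum_{e\in b}w_ev_e\ell^*_e\le\sum_{e\in b}w_ev_e(\ell_e^*-c)\le\beta\sum_{e\in b}w_e|\ell^*_e-c| .
\]
Consequently $\sum_ew_ev_e\ell^*_e\le\beta\,\err(\Pi)$. Finally, $\tau_e\le v_e$ for all $e$, and $\tau_e\le v_e-\gamma/16$ for $e\in I$ by Lemma \ref{lem:basic}(ii). Substituting these bounds in \eqref{eq:gap} proves the theorem.
\end{proof}

\subsection{Updating the Partition}\label{sec:update}

Suppose that we know a point $\bar y$ with $\|\bar y-y^\Pi\|\le\theta/8$. Call the connected components of the graph $([N],\{e:\ell_e(\bar y)\le\theta\})$ \emph{cells}. Let $I$ be the set of all edges with both ends in one cell, and let $I^c=E\setminus I$. Then
\begin{equation}\label{eq:I}
\ell_e(y^\Pi)\le2N\theta\quad(e\in I),\qquad\qquad \ell_e(\bar y)>\theta\quad(e\in I^c).
\end{equation}
Let $\mu_i$ be the weight of the edges of $I^c$ at the vertex $i$, and let $\mu(S)=\sum_{i\in S}\mu_i$.

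It is tempting to make one class for each pair of cells. However, a cell may have a light internal cut with heavy edges of $I^c$ on both sides. A small value of $\TV_I(x^*)$ then says little about the lengths of those heavy edges. We therefore divide the vertices with $\mu_i>0$ into smaller \emph{pieces}.

Let $X_j=\{i:2^j\le\mu_i<2^{j+1}\}$. At most $3L$ of these sets are nonempty. For each of them, put $\rho=\phi2^j$ and proceed as follows.
\begin{itemize}
\item[1.] Form $H_j$ from $([N],I)$ by deleting the edges of weight less than $\rho/m$ and lowering all weights above $9N\rho$ to $9N\rho$.
\item[2.] Compute the forest $T$ of Fact \ref{fact:tree} for $H_j$, and root each of its trees. For a node $u$, let $\capa(u)$ be the capacity of the edge above $u$, with $\capa(u)=0$ at a root.
\item[3.] Visit the nodes from the leaves upwards. At the node $u$, let $n(u)$ be the number of vertices of $X_j$ in its subtree that are not yet in a piece. If $\rho\,n(u)>\capa(u)$, these vertices form a new piece, with \emph{top} $u$.
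\end{itemize}
Every vertex of $X_j$ ends up in a piece. The graph vertices in any one tree of $T$ lie in one cell, since a cell has cut value zero in $H_j$. The new partition $\Pi^+$ has $I$ as one class. It classifies the edges of $I^c$ by the pair of pieces that contain their ends. Empty classes are discarded.

\begin{lemma}\label{lem:err}
We have $\err(\Pi^+)\le\Lambda\,\TV_I(x^*)$.
\end{lemma}

\begin{proof}
Fix $j$, and let $P$ range over the pieces of $X_j$. For $S\subseteq[N]$, extend the indicator of $S$ to a $0/1$ labeling of $T$ that cuts capacity at most $\alpha\,w_I(\partial S)$. Suppose that a vertex of $P$ and the top of $P$ have different labels. Then the path between them contains a cut edge, say the edge above $u$. The vertex is counted in $n(u)$, and $\rho\,n(u)\le\capa(u)$ because no piece was formed at $u$. Hence
\[
\rho\sum_P\min\{|P\cap S|,|P\setminus S|\}\le\alpha\,w_I(\partial S).
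\]
Write $x_P$ for the mean of $x$ over $P$. The last inequality implies
\begin{equation}\label{eq:poincare}
\rho\sum_P\sum_{i\in P}\|x_i-x_P\|\le2\alpha\,\TV_I(x)
\end{equation}
when $x$ is the indicator of a set. Integrating over level sets gives \eqref{eq:poincare} for all scalar $x$. Applying the scalar case to $\ip{\omega}{x_i}$ and averaging over unit vectors $\omega$ gives it for all $x\in(\R^d)^N$.

Let $P(i)$ be the piece containing $i$. Since $\mu_i\le2\rho/\phi$ on $X_j$, summation over $j$ yields
\[
\sum_{i:\,\mu_i>0}\mu_i\|x^*_i-x^*_{P(i)}\|\le\frac{12\alpha L}{\phi}\TV_I(x^*).
\]
In the definition of $\err(\Pi^+)$, take $c=\|x^*_P-x^*_{P'}\|$ for the class of the pair $\{P,P'\}$. By the triangle inequality, these classes together contribute at most the left side above. The class $I$, with $c=0$, contributes $\TV_I(x^*)$.
\end{proof}

This leads to Algorithm \ref{alg}. It does not need to know $K_\gamma$. Each round discards the old partition, so classes do not accumulate.

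\begin{algorithm}[ht]
\caption{Aggregated sieving for \eqref{eq:P}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: a margin $\gamma\in(0,1/2]$ and a tolerance $\epsilon\in(0,1/2]$.
\STATE \textbf{Initialization}: $\Pi_0=\{E\}$ and $\bar r=\lceil\log_2(16/\epsilon^2)\rceil$.
\FOR{$r=0,1,\dots,\bar r$}
\STATE Solve $(R(\Pi_r))$ by any method, obtaining $\bar y^r$ with $\|\bar y^r-y^{\Pi_r}\|\le\theta/8$.
\STATE From $\bar y^r$, construct the cells, the pieces and the partition $\Pi_{r+1}=\Pi_r^+$.
\ENDFOR
\RETURN $\bar y^{\bar r}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rounds}
Under Assumption \ref{ass}, Algorithm \ref{alg} performs $O(\log(1/\epsilon))$ rounds and returns a point within distance $\epsilon$ of $x^*$.
\end{theorem}

\begin{proof}
Put $\Delta_r=\eta W+\beta\,\err(\Pi_r)$. Since $F_w(x^*)\le f(0)$, we have $\err(\Pi_0)\le\TV_E(x^*)\le1/2$, so $\Delta_0\le1$. By \eqref{eq:I}, Theorem \ref{thm:step} and Lemma \ref{lem:err},
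\[
\Delta_{r+1}\le\eta W+\beta\Lambda\cdot\frac{16}{\gamma}\Delta_r=\eta W+\tfrac12\Delta_r .
\]
Thus $\Delta_{\bar r}\le2\eta W+2^{-\bar r}\le\epsilon^2/8$. Theorem \ref{thm:step} now gives $\|y^{\Pi_{\bar r}}-x^*\|\le\epsilon/2$, and $\theta/8\le\epsilon/2$.
\end{proof}

\subsection{The Size of the Reduced Problems}

We now turn to Q3. This is the only place where the number of clusters is used. Put
\[
D:=\min\{K_\gamma d,\ K_\gamma^2\}.
\]
The first lemma says that any family of more than $2D$ separate perturbations of the weights has a combination of full size that does not move the solution at all.

\begin{lemma}\label{lem:bu}
Let $w'\in\cW_{\gamma/2}$. Let $v^1,\dots,v^n\in\R^E$ have disjoint supports and satisfy $|v^k_e|\le\gamma w_e/2$. If $n>2D$, then there is $c\in\R^n$ with $\|c\|_\infty=1$ such that
\[
x\Big(w'+\sum_kc_kv^k\Big)=x\Big(w'-\sum_kc_kv^k\Big)=x(w').
\]
\end{lemma}

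\begin{proof}
For $\|c\|_\infty=1$, the weights $w(c)=w'+\sum_kc_kv^k$ lie in $\cW_\gamma$. Let $\pi(c)=x(w(c))$ if $D=K_\gamma d$, and let $\pi(c)=(\ell_e(x(w(c))))_{e\in E}$ otherwise. Once the partition into clusters is fixed, $\pi(c)$ lies in a fixed linear subspace of dimension at most $D$. Hence $\pi(c)-\pi(-c)$ always lies in a finite union of subspaces of dimension at most $2D$. A generic linear map $\Gamma$ into $\R^{2D}$ is injective on each of them.

The map $c\mapsto\Gamma(\pi(c)-\pi(-c))$ is continuous and odd on the boundary of $[-1,1]^n$, which is a sphere of dimension $n-1\ge2D$. By the Borsuk--Ulam theorem it has a zero $c$. Then $\pi(c)=\pi(-c)$.

In both cases, the points $x^\pm=x(w(\pm c))$ have the same edge lengths. Comparing them in $F_{w(c)}$ and in $F_{w(-c)}$ shows that $f(x^+)=f(x^-)$. So $x^+=x^-$ by uniqueness. This point also minimizes $\frac12(F_{w(c)}+F_{w(-c)})=F_{w'}$.
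\end{proof}

Consider one round, with the notation of Section \ref{sec:update}. Call a set $S\subseteq[N]$ \emph{loose} if it lies in one cell, $\mu(S)>0$, and $w_I(\partial S)\le9\phi\,\mu(S)$. By changing the weights in $I^c$, we can pull on a loose set harder than its cell can resist. Lemma \ref{lem:bu} therefore limits the number of such sets.

\begin{lemma}\label{lem:loose}
There are at most $4D$ pairwise disjoint loose sets.
\end{lemma}

\begin{proof}
Suppose that there are more. Color them with two colors so that the weight of the edges of $I^c$ between sets of different colors is as large as possible. Keep the larger color class $S_1,\dots,S_n$, so that $n>2D$. Call an edge of $I^c$ \emph{private} to $S_k$ if it has one end in $S_k$ and the other outside $S_1\cup\dots\cup S_n$. No edge of $I^c$ has both ends in $S_k$, and recoloring $S_k$ cannot improve the coloring. Hence the private edges of $S_k$ have weight at least $\mu(S_k)/2$.

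Take $w'$ from Lemma \ref{lem:basic}(iii) for $y^\Pi$, and put $\hat x=x(w')$. Then $\|\bar y-\hat x\|\le\theta/4$, so $B_e\hat x\ne0$ for all $e\in I^c$ by \eqref{eq:I}. For a private edge $e$ with ends $i\in S_k$ and $i'\notin S_k$, let $u_e$ be the unit vector in the direction of $\hat x_i-\hat x_{i'}$. A standard Gaussian vector $G\in\R^d$ satisfies $\mathbb E|\ip{G}{u_e}|=\sqrt{2/\pi}$ and $\mathbb E\|G\|\le\sqrt d$. So there is a unit vector $\omega_k$ with
\begin{equation}\label{eq:pull}
\sum_{e\text{ private to }S_k}w_e\,|\ip{\omega_k}{u_e}|\ \ge\ \frac{\mu(S_k)}{4\sqrt d}.
\end{equation}
Set $v^k_e=\frac\gamma2w_e\,\mathrm{sign}\ip{\omega_k}{u_e}$ on the private edges of $S_k$, and $v^k_e=0$ elsewhere.

Let $c$ be given by Lemma \ref{lem:bu}, and choose $k$ with $|c_k|=1$. Let $z^+$ and $z^-$ be multipliers in \eqref{eq:kkt} for $\hat x$ and the weights $w'\pm\sum_lc_lv^l$. Then $B^T(z^+-z^-)=0$. Sum this equation over the vertices of $S_k$. Only edges leaving $S_k$ contribute, and they are of three kinds.
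\begin{itemize}
\item A private edge contributes $2c_kv^k_eu_e$, because its multiplier is determined by its weight and by the direction of $B_e\hat x\neq0$.
\item Any other edge of $I^c$ contributes $0$, for the same reason and because its weight is not perturbed.
\item An edge of $I$ contributes a vector of norm at most $2w'_e\le3w_e$.
\end{itemize}
Taking the inner product with $\omega_k$ and using \eqref{eq:pull}, we obtain
\[
\frac{\gamma\,\mu(S_k)}{4\sqrt d}\le3\,w_I(\partial S_k)\le27\phi\,\mu(S_k)=\frac{27\gamma\,\mu(S_k)}{120\sqrt d},
\]
which is a contradiction.
\end{proof}

\begin{theorem}\label{thm:size}
Under Assumption \ref{ass}, every round of Algorithm \ref{alg} creates at most $48DL^2$ pieces. Hence every reduced problem has $O(D^2L^4)$ variables.
\end{theorem}

\begin{proof}
Suppose that $X_j$ is divided into $n_j$ pieces. Since $1+\log_2N\le2L$, there is $M\in[1,N]$ such that $n'\ge n_j/(2L)$ of these pieces have size in $[M,2M)$. Their tops satisfy $\capa(u)<2M\rho$.

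Delete from $T$ only the edges above these $n'$ tops. For each of the $n'$ pieces $P$, let $S_P$ be the set of graph vertices in the resulting component of its top. The sets $S_P$ are disjoint, and each lies in one cell. Also $P\subseteq S_P$, because no other top lies on the path from a vertex of $P$ to the top of $P$. Thus $\phi\,\mu(S_P)\ge M\rho$.

Each deleted edge touches at most two components. So at least $n'/2$ of these $n'$ components have boundary capacity at most $8M\rho$. For them, Fact \ref{fact:tree} gives $\mathrm{cut}_{H_j}(S_P)\le8M\rho<9N\rho$. Hence no edge whose weight was lowered leaves $S_P$. The edges omitted from $H_j$ have total weight at most $\rho$. It follows that $w_I(\partial S_P)\le9M\rho$, so $S_P$ is loose.

Lemma \ref{lem:loose} gives $n'\le8D$, and so $n_j\le16DL$. There are at most $3L$ values of $j$.
\end{proof}

\subsection{Solving the Reduced Problems by Minimum-Cost Flows}

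It remains to answer Q4. Put $\nu=(\theta/32)^2$, and note that $\log(1/\nu)=O(L)$. Since $f^*\ge-f(0)$ and $f^*(0)\le-f(0)+1/2$, every $s\in[\eta,2]^\Pi$ satisfies
\begin{equation}\label{eq:range}
-f(0)-W/2\ \le\ h(s)\ \le\ \Phi_s(0)\ \le\ -f(0)+(1+W)/2 .
\end{equation}
We first show how to evaluate $h$.

\begin{lemma}\label{lem:oracle}
Given $s\in[\eta,2]^\Pi$, a vector $z$ with $\Phi_s(z)\le h(s)+\nu$ can be computed deterministically in $O((p\sqrt d+\kappa)L)$ steps. Each step takes $d\,m^{1+o(1)}L^{O(1)}+T_f$ operations.
\end{lemma}

\begin{proof}
Let $z$ satisfy $\Phi_s(z)\le\Phi_s(0)+1$. Then $(\eta w_e/p)\exp(p\tau_e)\le3/2+W\le U$ for every $e$. So $\exp(p\tau_e)\le pU^5$, which gives $\tau_e\le1$ and $t_e\le2$. This applies in particular to $z(s)$. Define
\[
c_e=\frac{\eta\exp(q\tau_e)+s_e\exp(p\tau_e)}{w_e},\qquad
Q(\delta)=\tfrac12\|B^T\delta\|^2+10p\sum_ec_e\|\delta_e\|^2,
\]
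and let $\mathcal R(\delta)=\Phi_s(z+\delta)-\Phi_s(z)-\ip{\nabla\Phi_s(z)}{\delta}$. Let $\mathcal B$ be the box in which every coordinate of $\delta_e$ has absolute value at most $w_e/(3p\sqrt d)$. We claim that
\begin{equation}\label{eq:sandwich}
\mathcal R(\delta)\ge\frac{Q(\delta)}{\max\{\kappa,20p\}}\quad\text{for all }\delta,\qquad\qquad
\mathcal R(\delta)\le Q(\delta)\quad\text{for }\delta\in\mathcal B .
\end{equation}
The term $f^*$ contributes between $\|B^T\delta\|^2/(2\kappa)$ and $\|B^T\delta\|^2/2$ to $\mathcal R(\delta)$. For $r\in\{p,q\}$, the step multiplies $\exp(r\tau_e)$ by $\exp(u)$, where $u=r(\ip{z_e}{\delta_e}+\|\delta_e\|^2/2)/w_e^2$. Since $\exp(u)\ge1+u$, the edge $e$ contributes at least $c_e\|\delta_e\|^2/2$. On $\mathcal B$ we have $|u|\le3r\|\delta_e\|/w_e\le1$, so $\exp(u)\le1+u+u^2$, and the edge contributes at most $(1/2+9p)c_e\|\delta_e\|^2$. This proves \eqref{eq:sandwich}.

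Let $\sigma=1/(40p\sqrt d+2\kappa)$ and $\delta^\circ=\sigma(z(s)-z)$. Since $\|z_e(s)-z_e\|\le4w_e$, we have $\delta^\circ\in\frac12\mathcal B$. The first inequality in \eqref{eq:sandwich}, applied to $z(s)-z$, gives
\begin{equation}\label{eq:descent}
\ip{\nabla\Phi_s(z)}{\delta^\circ}+2Q(\delta^\circ)\le-\sigma\big(\Phi_s(z)-h(s)\big).
\end{equation}

The function $Q$ is a weighted sum of squares of coordinates of $\delta$ and of $B^T\delta$. Replace each square $u^2$ by its piecewise linear interpolant at $0,\pm\vartheta,\pm2\vartheta,\pm4\vartheta,\dots$, which lies between $u^2$ and $2u^2+\vartheta^2$. Call the result $\tilde Q$. Minimizing $\ip{\nabla\Phi_s(z)}{\delta}+\tilde Q(\delta)$ over $\mathcal B$ splits into $d$ problems, one for each coordinate of $\R^d$. Each is a circulation problem with convex piecewise linear costs, on the graph with one extra vertex that sends $(B^T\delta)_i$ to the vertex $i$. We represent every linear piece by an arc.

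Round the bounds of $\mathcal B$ towards zero, and the slopes, to multiples of $\vartheta$. The flows and slopes are bounded by $U^{O(1)}$, because $c_e\le U^{O(1)}$ and $\|\nabla f^*(-B^Tz)\|\le1+4W$. Take $\vartheta=U^{-C}$ with a sufficiently large absolute constant $C$. Then $\delta^\circ$ stays feasible, and all additive errors total at most $\sigma\nu/2$. After scaling, each network has $O(mL)$ arcs and integer data bounded by $U^{O(1)}$, so Fact \ref{fact:flow} applies. By \eqref{eq:sandwich} and \eqref{eq:descent}, the computed $\delta$ satisfies
\[
\Phi_s(z+\delta)-h(s)\le(1-\sigma)\big(\Phi_s(z)-h(s)\big)+\sigma\nu/2 .
\]
Starting from $z=0$, all iterates therefore satisfy $\Phi_s(z)\le\Phi_s(0)+1$. By \eqref{eq:range}, $O(L/\sigma)$ steps suffice.
\end{proof}

\begin{lemma}\label{lem:ellipsoid}
Let $k=|\Pi|$. A point $\bar y$ with $\|\bar y-y^\Pi\|\le\theta/8$ can be computed with $O(k^2L)$ calls to Lemma \ref{lem:oracle} and $O(k^4L)$ further operations.
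\end{lemma}

\begin{proof}
Run the ellipsoid method on $[\eta,2]^\Pi$, or bisection if $k=1$. At a center outside the box, cut with a violated bound. At a center $s$ in the box, compute $z$ by Lemma \ref{lem:oracle}. The affine function $s'\mapsto\Phi_{s'}(z)$ majorizes $h$. We keep the half-space on which it is at least $\Phi_s(z)$, and we stop if it is constant.

Shrink the box towards $s^\Pi$ by the factor $\nu/U$. By concavity and \eqref{eq:range}, $h\ge h(s^\Pi)-\nu$ on the small box. By the usual volume argument, within $O(k^2L)$ steps we either stop or cut off a point of the small box. In both cases, some computed pair has $\Phi_s(z)\ge h(s^\Pi)-\nu$. Let $(s,z)$ be the computed pair with the largest value of $\Phi_s(z)$. Then $h(s)\ge h(s^\Pi)-2\nu$. We return $\bar y=\nabla f^*(-B^Tz)$.

Since $\nabla f^*$ is $1$-Lipschitz and all terms of $\Phi_s$ are convex, every $z'$ satisfies
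\[
\Phi_s(z')-h(s)\ge\tfrac12\|\nabla f^*(-B^Tz')-y(s)\|^2 .
\]
Taking $z'=z$ gives $\|\bar y-y(s)\|\le\sqrt{2\nu}$. For $z'=z(s^\Pi)$, the optimality of $s^\Pi$ gives
\[
\Phi_s(z')=h(s^\Pi)+\ip{\nabla h(s^\Pi)}{s-s^\Pi}\le h(s^\Pi),
\]
so $\|y^\Pi-y(s)\|\le2\sqrt\nu$. Hence $\|\bar y-y^\Pi\|\le4\sqrt\nu=\theta/8$.
\end{proof}

\begin{theorem}\label{thm:total}
Under Assumption \ref{ass}, for any $\gamma,\epsilon\in(0,1/2]$, Algorithm \ref{alg} can be implemented deterministically so that it returns a point within distance $\epsilon$ of $x^*$ in
\[
m^{o(1)}\,(md+T_f)\,(d\gamma^{-2}+\kappa)\,(K_\gamma L)^{O(1)}
\]
operations.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:rounds}, the output is correct and there are $O(L)$ rounds. Each update of the partition takes $m^{1+o(1)}L+O(md)$ operations by Fact \ref{fact:tree}. By Theorem \ref{thm:size}, Lemma \ref{lem:ellipsoid} is always applied with $k=O(K_\gamma^4L^4)$. The bound now follows from Lemma \ref{lem:oracle}, since $p\sqrt d=O(\alpha dL^2\gamma^{-2})$.
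\end{proof}

\begin{remark}
Two comparisons with the AS technique of \cite{ycst} may be useful.
\begin{itemize}
\item[1.] A central difficulty there is that the multiplier of the contracted problem is not unique, and the computed one may not extend to the whole graph. Here every reduced problem carries a flow on the whole graph, so nothing has to be extended.
\item[2.] In exchange, evaluating the objective of \eqref{eq:R} involves all edges. This is why the polynomial in $K_\gamma$ multiplies $m^{1+o(1)}$.
\end{itemize}
\end{remark}

\section{Aggregated Sieving for Convex Clustering}\label{sec:cc}

We now take $f(x)=\frac12\|x-a\|^2$ with $a\ne0$. Dividing $a$ and $w$ by $\|a\|$ rescales the solution and leaves $K_\gamma$ unchanged. Let $L$ be defined by \eqref{eq:U} for the rescaled problem.

\begin{theorem}\label{thm:main}
Let $\gamma,\epsilon\in(0,1/2]$, and suppose that \eqref{eq:cc} has at most $K$ clusters for all weights in $\cW_\gamma$. A deterministic algorithm, which is not given $K$, computes $y$ with $\|y-x^*\|\le\epsilon\|a\|$ in
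\[
m^{1+o(1)}\,d^2\,\gamma^{-2}\,(KL)^{O(1)}
\]
operations. If, in addition, the distinct centroids of $x^*$ are more than $4\epsilon\|a\|$ apart, then the exact clusters are obtained within the same bound.
\end{theorem}

\begin{proof}
After rescaling, Assumption \ref{ass} holds with $\kappa=1$ and $T_f=O(Nd)$, so Theorem \ref{thm:total} applies. Under the separation condition, $x_i^*=x_j^*$ if and only if $\|y_i-y_j\|\le2\epsilon\|a\|$. Comparing each point with one representative of every cluster found so far takes $O(NKd)$ operations.
\end{proof}

\begin{remark}
The theorem says nothing about $\gamma=0$. Even the statement that $x^*$ has one cluster is equivalent to the existence of a flow $z$ with $\|z_e\|\le w_e$ and $(B^Tz)_i=a_i-\frac1N\sum_ja_j$. Without a margin, this is a general feasibility problem for $d$ commodities with Euclidean capacities. We do not prove a lower bound for it.
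\end{remark}

\subsection{A Sufficient Condition for Few Clusters}

The hypothesis holds with $\gamma=1/2$ whenever the data consist of a few well connected groups and a few outliers. Let $V_1,\dots,V_K$ be a partition of $[N]$. For $i\in V_l$, let $o_i$ be the weight of the edges from $i$ to other groups. Let $\bar a_l$ and $\bar o_l$ be the means of $a_i$ and $o_i$ over $V_l$, and put $\psi_i=\|a_i-\bar a_l\|+o_i+\bar o_l$. Write $\psi(S)=\sum_{i\in S}\psi_i$, and let $E_l$ be the set of edges inside $V_l$.

\begin{proposition}
Suppose that $w_{E_l}(\partial S)\ge6\min\{\psi(S),\psi(V_l\setminus S)\}$ for all $l$ and all $S\subseteq V_l$. Then $K_{1/2}\le K$.
\end{proposition}

\begin{proof}
Let $x=x(w')$ with $w'\in\cW_{1/2}$, and fix $l$. Let $c$ be the $\psi$-weighted mean of $x$ on $V_l$, or any point if $\psi(V_l)=0$. The argument that proved \eqref{eq:poincare} gives
\[
\sum_{i\in V_l}\psi_i\|x_i-c\|\le\tfrac13\TV_{E_l}(x).
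\]
Replace $x$ on $V_l$ by its ordinary mean. The loss increases by at most $\sum_{i\in V_l}\ip{a_i-\bar a_l}{x_i-c}$. The penalty on the edges leaving $V_l$ increases by at most $\frac32\sum_{i\in V_l}(o_i+\bar o_l)\|x_i-c\|$. Together these are at most $\frac12\TV_{E_l}(x)$, while the penalty on $E_l$ decreases by at least that amount. By uniqueness, $x$ was already constant on $V_l$.
\end{proof}

A singleton satisfies the condition automatically. The groups need not be separated in $\R^d$, and the algorithm is not told what they are.

\subsection{Few Clusters without a Stable Partition}

In the preceding situation, one small partition is valid for all nearby weights. Theorem \ref{thm:main} also covers instances for which no such partition exists.

\begin{proposition}
Let $\gamma=10^{-3}$. There are instances of \eqref{eq:cc} with $N\to\infty$, $m=O(N)$, $d=O(\log N)$ and $K_\gamma=O(\log N)$, such that the common refinement of the cluster partitions of $x(w')$, $w'\in\cW_\gamma$, has $\Omega(N)$ parts.
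\end{proposition}

\begin{proof}
Choose unit vectors $b_1,\dots,b_n\in\R^d$ with pairwise inner products at most $1/2$. Random sign vectors show that $d=O(\log n)$ suffices. The points are $n$ \emph{leaves} with data $b_i$, a \emph{hub}, a \emph{switch} and $1000n$ \emph{ballast} points with data $0$, and $2d$ \emph{anchors} with data $\pm A\mathbf e_k$. Here $\mathbf e_k$ is the $k$-th coordinate vector and $A$ is a sufficiently large power of $n$. Each leaf is joined to the hub with weight $1.98$ and to the switch with weight $1$. Each ballast point is joined to the hub with weight $1$. Each anchor is joined to the switch with weight $10^7n$.

Let $w'\in\cW_\gamma$, and let $x_{\rm h}$ and $x_{\rm s}$ be the centroids of the hub and the switch. The centroid of a ballast point is the projection of $x_{\rm h}$ onto a ball about $0$ of radius at least $0.999$. Summing \eqref{eq:kkt} over the hub and the ballast gives $1000n\min\{\|x_{\rm h}\|,0.999\}\le2n$. So $\|x_{\rm h}\|\le0.002$, and the ballast is fused with the hub.

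If $x_{\rm s}=x_{\rm h}$, then every leaf is fused with the hub. Otherwise, let $u$ be the unit vector from $x_{\rm h}$ to $x_{\rm s}$. The leaf $i$ is fused with the hub if and only if
\begin{equation}\label{eq:leaf}
\|b_i-x_{\rm h}+w'_{i\rm s}u\|\le w'_{i\rm h}.
\end{equation}
If this fails, then $\|b_i+u\|>1.975$, so $\ip{b_i}{u}>0.95$. This can happen for at most one $i$. Hence $K_\gamma\le2d+3$.

Now fix $i$. Give the edge to the anchor $\pm A\mathbf e_k$ the weight $10^7n\pm5000n\,(b_i)_k$, and keep the other weights. For large $A$, the anchor edges point almost along the coordinate axes, and \eqref{eq:kkt} at the switch gives $\|x_{\rm s}-10^4n\,b_i\|\le2n$. Then $\|u-b_i\|\le10^{-3}$, so \eqref{eq:leaf} fails. For these weights, $i$ is the only leaf that is not fused with the hub. The common refinement therefore separates all $n$ leaves.
\end{proof}

\section{Conclusion}\label{sec:end}

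We have shown that Euclidean convex clustering on any weighted graph can be solved deterministically, to high accuracy, with work almost linear in the number of edges and polynomial in $d$, $1/\gamma$, $L$ and the largest number of clusters among weights within a factor $1\pm\gamma$. Under this hypothesis, the principle behind adaptive sieving becomes a complexity theorem: few clusters give few rounds and small reduced problems.

The result is theoretical. The polynomial in $K_\gamma L$ has high degree, the flow algorithms that we use are not practical at present, and we report no experiments. The admissible $\gamma$ can also be very small, for instance when many points are almost tied between two clusters. It remains open whether the polynomial in $K_\gamma$ can be made additive, and whether the theorem extends to other norms.

\begin{thebibliography}{99}
\small
\bibitem{adil} D. Adil, R. Kyng, R. Peng and S. Sachdeva, Iterative refinement for $\ell_p$-norm regression, SODA, 2019.
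\bibitem{bilu} Y. Bilu and N. Linial, Are stable instances easy?, Combin. Probab. Comput., 21 (2012).
\bibitem{tree} J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg and S. Sachdeva, Almost-linear time algorithms for decremental graphs: min-cost flow from duality, FOCS, 2024; arXiv:2407.10830.
\bibitem{flow} J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, A deterministic almost-linear time algorithm for minimum-cost flow, FOCS, 2023; arXiv:2309.16629.
\bibitem{chambolle} A. Chambolle and J. Darbon, On total variation minimization and surface evolution using parametric maximum flows, Int. J. Comput. Vis., 84 (2009).
\bibitem{cgs} L. Chen, A. Graur and A. Sidford, Accelerated approximate optimization of multi-commodity flows on directed graphs, arXiv:2503.24373.
\bibitem{chenye} L. Chen and M. Ye, High-accuracy multicommodity flows via iterative refinement, arXiv:2304.11252.
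\bibitem{chi} E. C. Chi and K. Lange, Splitting methods for convex clustering, J. Comput. Graph. Statist., 24 (2015).
\bibitem{devore} R. A. DeVore, R. Howard and C. Micchelli, Optimal nonlinear approximation, Manuscripta Math., 63 (1989).
\bibitem{ding} M. Ding, R. Kyng and P. Zhang, Two-commodity flow is equivalent to linear programming under nearly-linear time reductions, ICALP, 2022.
\bibitem{grst} G. Goranci, H. R\"acke, T. Saranurak and Z. Tan, The expander hierarchy and its applications to dynamic graph algorithms, SODA, 2021.
\bibitem{hallac} D. Hallac, J. Leskovec and S. Boyd, Network lasso: clustering and optimization in large graphs, KDD, 2015.
\bibitem{ho} N. Ho, T. Lin and M. I. Jordan, On structured filtering-clustering: global error bound and optimal first-order algorithms, arXiv:1904.07462.
\bibitem{hocking} T. D. Hocking, A. Joulin, F. Bach and J.-P. Vert, Clusterpath: an algorithm for clustering using convex fusion penalties, ICML, 2011.
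\bibitem{jiang} T. Jiang and S. Vavasis, Certifying clusters from sum-of-norms clustering, arXiv:2006.11355.
\bibitem{ks} G. Kreisselmeier and R. Steinhauser, Systematic control design by optimizing a vector performance index, IFAC Symposium on Computer Aided Design of Control Systems, 1979.
\bibitem{kyng} R. Kyng and P. Zhang, Hardness results for structured linear systems, FOCS, 2017.
\bibitem{landrieu} L. Landrieu and G. Obozinski, Cut pursuit: fast algorithms to learn piecewise constant functions on general weighted graphs, SIAM J. Imaging Sci., 10 (2017).
\bibitem{lsz} Y. T. Lee, Z. Song and Q. Zhang, Solving empirical risk minimization in the current matrix multiplication time, COLT, 2019.
\bibitem{lindsten} F. Lindsten, H. Ohlsson and L. Ljung, Clustering using sum-of-norms regularization, IEEE Statistical Signal Processing Workshop, 2011.
\bibitem{pelckmans} K. Pelckmans, J. De Brabanter, J. Suykens and B. De Moor, Convex clustering shrinkage, PASCAL Workshop on Statistics and Optimization of Clustering, 2005.
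\bibitem{racke} H. R\"acke, Minimizing congestion in general networks, FOCS, 2002.
\bibitem{sun} D. Sun, K.-C. Toh and Y. Yuan, Convex clustering: model, theoretical guarantee and efficient algorithm, J. Mach. Learn. Res., 22 (2021).
\bibitem{tseng} P. Tseng and D. P. Bertsekas, On the convergence of the exponential multiplier method for convex programming, Math. Program., 60 (1993).
\bibitem{ycst} Y. Yuan, T.-H. Chang, D. Sun and K.-C. Toh, A dimension reduction technique for large-scale structured sparse optimization problems with application to convex clustering, arXiv:2108.07462.
\bibitem{ylst} Y. Yuan, M. Lin, D. Sun and K.-C. Toh, Adaptive sieving: a dimension reduction technique for sparse optimization problems, arXiv:2306.17369.
\end{thebibliography}

\end{document}
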